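# Reusing noisy curvature: a dimension cost that is sublinear in the noise level, but not independent of it

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex minimization in $n$ variables from unbiased gradients of variance at most $\sigma^2$, when the number of oracle calls may depend only polylogarithmically on the Lipschitz constant or condition number. Let $R$ bound the distance to a minimizer, let $\epsilon$ be the target accuracy, and put $S=\max\{1,\sigma R/\epsilon\}$. The best published bound that we know is $\tilde O(nS^2)$. We develop a variable-metric method that needs $\tilde O(S^2+nS^{8/9})$ calls, and $\tilde O(nS^{4/5})$ calls when $S\le n^{5/8}$. It stores noisy curvature information as soft penalties and reuses these penalties at new centers. We also prove that $\Omega(nS^{1/4}/\log^2 n)$ calls are necessary when $\log^4n\lesssim S\lesssim n$. This holds even for smooth, strongly convex functions with condition number $\exp(O(\log^2 n))$ and additive Gaussian or bounded noise. Hence no method, quasi-Newton or otherwise, attains $\tilde O(S^2+n)$.

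**Keywords:** variable-metric methods; stochastic convex optimization; soft penalties; oracle complexity

## 1. Introduction

Noise and poor conditioning are each well understood in isolation. Noise forces $\Omega(S^2)$ oracle calls, while exact gradients allow any Lipschitz convex function to be minimized with $\tilde O(n)$ calls [1]. Accelerated stochastic gradient methods attain the noise term, but add a term that is polynomial in the smoothness constant [2]. Quasi-Newton methods aim to avoid such terms by learning the geometry of the objective. The question is what this learning costs when the gradients are noisy.

Much work has gone into making quasi-Newton updates tolerate noise. Curvature can be estimated on a separate schedule [3], differencing intervals can be lengthened [4], and the secant equation can be replaced by a penalty [5, 6]. The soft quasi-Newton (soft QN) update of Berglund, Zhang and Johansson [6] is positive definite for every penalty parameter. Its authors note that their guarantees do not improve on those of first-order methods, and they list statistical efficiency under random noise as an open problem.

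Guarantees that are logarithmic in the conditioning come from cutting-plane methods. Estimating every cut with a mini-batch gives $\tilde O(nS^2)$ calls [7–10]. Marsden, O'Carroll, Sidford and Zhang obtain an additive bound for isotropic noise, and ask whether $\tilde O(S^2+n)$ is possible under a variance bound alone [9, Open Problem 1].

In this paper, we reduce the factor multiplying $n$ from $S^2$ to $S^{8/9}$, while keeping the optimal noise term up to logarithms (Theorem 4.4). The dimension-free statistical rate is therefore reached after $\tilde O(n^{9/5})$ calls. For $S\le n^{5/8}$, the factor drops to $S^{4/5}$. In the other direction, Theorem 5.2 answers the question of [9] negatively, already for smooth and strongly convex objectives. Smoothness is the main obstacle to this lower bound, since one gradient of a smoothed maximum can reveal many pieces at once; see [10, Section 3] for a different treatment of that issue with exact gradients. We construct a smoothing whose noisy gradient reveals only $O(\log^2 n)$ bits about the active pieces.

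Our bounds count oracle calls. The logarithmic factors are large, and the upper and lower exponents do not match.

## 2. Preliminaries

We minimize a convex function $\phi:\mathbb R^n\to\mathbb R$, and write $\nabla\phi$ for a fixed measurable subgradient selection. The Euclidean norm is $|\cdot|$, and $\|v\|_B^2=v^TBv$.

**Assumption 1.** There is a minimizer $x^\star$ with $|x^\star|\le R$, and $|\nabla\phi(x)|\le L_0$ for $|x|\le 2R$.

**Assumption 2.** Each call at $x$ returns, with fresh randomness, a vector $g$ with $\mathbb Eg=\nabla\phi(x)$ and $\mathbb E|g-\nabla\phi(x)|^2\le\sigma^2$.

The constants $R,L_0,\sigma$ are known. We use neither function values nor common random numbers.

Let $\ell=\lceil C_0\log(2+n+S+L_0R/\epsilon)\rceil$, where $C_0$ is a large absolute constant. The notation $\tilde O$ hides powers of $\ell$. Call a quantity *moderate* if it is bounded by a fixed polynomial in $n,S,L_0R/\epsilon$ and $\ell$. By the choice of $C_0$, $\ell$ exceeds any required multiple of the logarithm of each moderate quantity below. A probability is *negligible* if it is at most a moderate multiple of $e^{-\ell}$. In Sections 3 and 4 we rescale, increasing $\sigma$ and $L_0$ if needed, so that
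$$R=1,\qquad \epsilon=\ell^3,\qquad \sigma=\ell^3S,\qquad L_0\ge1 .$$

**Estimating combinations of gradients.** Let $v=\sum_{s=1}^k\alpha_s\nabla\phi(z_s)$ with $\sum|\alpha_s|\le4$. Allocating samples in proportion to $|\alpha_s|$, rounded up, gives an unbiased estimate of variance at most $\tau^2/36$ from $O(k+\sigma^2/\tau^2)$ calls. Take $O(\ell)$ such estimates, and select one that lies within $2\tau/3$ of more than half of them. By the inequalities of Chebyshev and Hoeffding, its error is at most $\tau$ with probability at least $1-e^{-\ell}$. We call this an estimate with *tolerance* $\tau$.

In the analysis, an estimate that misses its tolerance is replaced by the exact value. This changes the run with negligible probability.

**Lemma 2.1.** Let $Y_1,\dots,Y_T\ge0$ be adapted, $Y=\sum Y_t$, and $\bar Y=\sum\mathbb E[Y_t\mid\mathcal F_{t-1}]$.

1. If all $Y_t\le1$, then $\bar Y/2-\ell\le Y\le2\bar Y+\ell$ with probability at least $1-2e^{-\ell}$.
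2. If $\bar Y$ is moderate, then $Y\le K(1+\bar Y)$ with probability at least $1-\ell/K$.

*Proof.* On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Hence $e^{Y-2\bar Y}$ and $e^{\bar Y/2-Y}$ have mean at most one. For part 2, let $\bar Y_t$ be the partial sums of $\bar Y$. Then
$$\mathbb E\frac{Y}{1+\bar Y}\le\mathbb E\sum_t\frac{Y_t}{1+\bar Y_t}=\mathbb E\sum_t\frac{\bar Y_t-\bar Y_{t-1}}{1+\bar Y_t}\le\mathbb E\log(1+\bar Y)\le\ell .$$
Markov's inequality gives both claims. ∎

**Lemma 2.2.** Let $0<a\le1$, $\lambda>0$ and $\Gamma\succeq0$. Suppose that $v_1,\dots,v_k$ satisfy
$$\|v_j\|_{(\lambda I+\sum_{i<j}v_iv_i^T)^{-1}}\ge a,\qquad \|v_j\|_{(\lambda I+\Gamma)^{-1}}\le a/2 .$$
Then $k\le4a^{-2}\log\det(I+\Gamma/\lambda)$.

*Proof.* The matrix determinant lemma gives
$$\tfrac12ka^2\le\log\det\Big(I+\lambda^{-1}\big(\Gamma+\textstyle\sum_j v_jv_j^T\big)\Big)\le\log\det(I+\Gamma/\lambda)+\tfrac14ka^2.\qquad∎$$

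## 3. The method

The method estimates a small fraction of the gradients accurately and builds a metric from them. We call these gradients *anchors*. The variance bound limits the number of directions in which their errors are large, and an ellipsoidal trust region suppresses these directions. An outer iteration moves the trust region. The saving comes from keeping the anchors when the region moves, even though their offsets at the new location are unknown.

### 3.1 Learning with soft penalties

The first lemma combines a potential from parameter-free online learning [11] with the exponential weights of online load balancing [12].

Let $X$ be compact and convex. We have a finite list of affine functions $s_i$. Some are available initially, and the others may become available between steps. At step $t\le T$, a learner chooses $x_t\in X$ and receives an affine loss $\psi_t$ with $\psi_t(x_t)=0$. A vector $a$ *represents* $\psi_t$ if it is supported on the available indices and $\nabla\psi_t=\sum_i a_i\nabla s_i$.

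**Lemma 3.1.** Let $\mathcal I$ be a family of index sets that contains the full index set, with budgets $v_I\ge1$. Suppose that $T$, $|\mathcal I|$, the list length, the budgets and $\max_X|s_i|$ are moderate. There is a learner with the following property. If representations $a_t$ exist with $\sum_t|a_{t,I}|^2\le v_I$ for all $I\in\mathcal I$, then the learner, without knowing them, returns $\theta$ such that
$$|\theta_I|\le\ell\sqrt{v_I}\quad(I\in\mathcal I),\qquad \sum_t\psi_t(x)\le1+\sum_i\theta_is_i(x)\quad(x\in X).$$

*Proof.* Put $\pi_{I,0}=1$. After receiving $\psi_t$, choose a representation $h_t$ that minimizes $\sum_I\pi_{I,t-1}|h_{t,I}|^2/v_I$ subject to $|h_{t,I}|^2\le v_I$ for all $I$. Set $\pi_{I,t}=\pi_{I,t-1}\exp(|h_{t,I}|^2/4v_I)$. Since $a_t$ is feasible and $e^z-1\le2z$ on $[0,1]$,
$$\sum_I\pi_{I,T}\le|\mathcal I|+\frac12\sum_I\pi_{I,T}\sum_t\frac{|a_{t,I}|^2}{v_I}.$$
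Thus $\pi_{I,T}\le2|\mathcal I|$. Define
$$\Phi_t(\theta)=\frac1{|\mathcal I|}\sum_I\pi_{I,t}^{-2}\cosh\frac{|\theta_I|}{2\sqrt{v_I}},\qquad V_t=\min_\theta\max_{x\in X}\Big[\Phi_t(\theta)+\sum_{t'\le t}\psi_{t'}(x)-\theta^Ts(x)\Big],$$
where $\theta$ is supported on the available indices. We have $V_0\le1$, and making an index available cannot increase $V_t$.

The learner plays $x_t$ from a saddle point $(\theta,x_t)$ of $V_{t-1}$. On the available indices, $\nabla\Phi_{t-1}(\theta)=s(x_t)$. Since $\psi_t(x)=h_t^T(s(x)-s(x_t))$, testing $\theta+h_t$ gives
$$V_t-V_{t-1}\le\Phi_t(\theta+h_t)-\Phi_{t-1}(\theta)-h_t^T\nabla\Phi_{t-1}(\theta).$$
Each term on the right is nonpositive. Indeed, let $\chi(z)=\cosh|\vartheta+zh|$ with $|h|\le1/2$. Then $\chi''\le|h|^2\chi\le2|h|^2\chi(1)$ on $[0,1]$, so
$$e^{-2|h|^2}\chi(1)\le(1-|h|^2)\chi(1)\le\chi(0)+\chi'(0).$$

Hence $V_T\le1$, and its minimizer $\theta$ satisfies the claimed inequality. Moreover, $\Phi_T(\theta)$ is at most a moderate multiple of $1+|\theta|$. The term for the full index set shows that $|\theta|$ is moderate. Every hyperbolic cosine is then moderate, which bounds each $|\theta_I|$. ∎

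### 3.2 A sweep with sampled metric updates

A *sweep* has the following data:

- a domain $X$ contained in a Euclidean ball of radius $r$;
- parameters $\lambda\ge1$, $b\ge1$, $T\ge\ell^3b$ and $\delta\le\sqrt\lambda/8$;
- *old anchors* $\hat\gamma_i$ and a center $c\in X$;
- a *drift* $q=\sum_i\kappa_i\hat\gamma_i+q_0$, with $|\kappa|\le1$, $T\kappa_i^2\le b$ and $|q_0|\le\sqrt\lambda$.

It runs the learner of Lemma 3.1. The functions available initially are the coordinates of $\sqrt\lambda(o-x)$, where $o$ is the center of the ball, and the functions $\hat\gamma_i^T(c-x)$. The family $\mathcal I$ consists of the full set, with budget $C\ell T$, and one singleton for each old or future anchor, with budget $C\ell b$. Here $C$ is an absolute constant. All data, including the vectors $d_t$ below, are assumed moderate.

**Algorithm 1 (sweep).** Set $H^{-1}=\lambda I+\sum_i\hat\gamma_i\hat\gamma_i^T$. For $t=1,\dots,T$:

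1. Play $x_t$. A combination of gradients $d_t$ and a cap $\bar w_t\in(0,1]$ are then specified.
2. Obtain an estimate $\tilde d_t$ of $d_t$ with tolerance $\sqrt\lambda/8$. Set $w_t=\min\{\bar w_t,1/\|\tilde d_t\|_H\}$ and $u_t=\mathbf 1\{w_t=1\}$.
3. Draw a fresh unbiased estimate of $d_t$ of variance at most $\lambda/4$. Project it onto the ball of radius $\sqrt{\lambda T}$ around $\tilde d_t$ to get $g_t$. Give the learner $\psi_t(x)=(w_tg_t-u_tq)^T(x_t-x)$.
4. With probability $1/b$, create a *new anchor*: obtain an estimate $\hat\gamma_t$ of $w_td_t$ with tolerance $\delta$, make $\hat\gamma_t^T(x_t-x)$ available, and add $\hat\gamma_t\hat\gamma_t^T$ to $H^{-1}$.

In the analysis, we imagine that $\hat\gamma_t$ is drawn at every step, before the coin is tossed. If $H_t$ is the matrix used in step $t$, then $H_t\preceq I/\lambda$ gives
$$\|\hat\gamma_t\|_{H_t}\le\tfrac54,\qquad\text{and}\qquad \|\hat\gamma_t\|_{H_t}\ge\tfrac34\ \text{ if }w_t<\bar w_t. \tag{1}$$

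**Lemma 3.2.** Except with negligible probability, a sweep creates at most $3T/b$ new anchors and returns $\theta$ with $|\theta|\le\ell^2\sqrt T$ and with all anchor coefficients at most $\ell^2\sqrt b$ in absolute value. Moreover, for all $x\in X$,
$$\begin{aligned}&\sum_t(w_td_t-u_tq)^T(x_t-x)-\sum_{i\ \rm old}\theta_i\hat\gamma_i^T(c-x)-\sum_{t\ \rm new}\theta_tw_td_t^T(x_t-x)\\&\qquad\le1+\ell^2r\sqrt{\lambda T}+\frac{4\ell^2r\delta T}{\sqrt b}+Z,\end{aligned} \tag{2}$$
where $Z\ge0$ and $\mathbb EZ\le4r\sqrt{\lambda T}$.

*Proof.* Lemma 2.1(1) bounds the number of new anchors. To check the budgets, write
$$w_tg_t-u_tq=\hat\gamma_t-u_t\sum_i\kappa_i\hat\gamma_i+r_t,\qquad |r_t|\le|g_t-\tilde d_t|+\tfrac54\sqrt\lambda .$$

Represent the first term through $\hat\gamma_t=H_t^{-1}(H_t\hat\gamma_t)$. The coefficient vector has norm $\|\hat\gamma_t\|_{H_t}\le5/4$, and the coefficient of an available anchor $i$ is $a_{ti}=\hat\gamma_i^TH_t\hat\gamma_t$. The quantity $\|\hat\gamma_i\|_{H_t}^2$ is at most one. By the Sherman–Morrison formula, it drops by at least $a_{ti}^2/3$ if step $t$ creates an anchor. Thus $\sum_{t\ \rm new}a_{ti}^2\le3$. Since $a_{ti}^2\le2$, Lemma 2.1(1) gives $\sum_ta_{ti}^2=O(\ell b)$.

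The second term fits the budgets by the conditions on $\kappa$. Represent $r_t$ on the Euclidean coordinates, at cost $|r_t|^2/\lambda$. The variable $|g_t-\tilde d_t|^2$ is at most $\lambda T$ and has conditional mean at most $\lambda$. Lemma 2.1(1) therefore gives $\sum_t|r_t|^2/\lambda=O(\ell T)$.

Lemma 3.1 now applies. The Euclidean coordinates contribute at most $\ell^2r\sqrt{\lambda T}$. Replacing each new $\hat\gamma_t$ by $w_td_t$ costs at most $|\theta|\sqrt{3T/b}\cdot2r\delta$. Finally, let
$$Z=\max_{x\in X}\Big|\sum_tw_t(g_t-d_t)^T(x_t-x)\Big|.$$
The projection creates a bias of at most $\sqrt{\lambda/T}$ per step, which contributes at most $2r\sqrt{\lambda T}$. For the centered part, write $x_t-x=(x_t-o)+(o-x)$. Orthogonality of martingale differences bounds each of the two resulting expectations by $r\sqrt{\lambda T}$. ∎

### 3.3 Reusing anchors across trust regions

Fix integers $1\le\nu\le m\le\lceil S\rceil$, and set
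$$M=\ell^{14}m,\qquad \lambda_\circ=\ell^8m,\qquad b_\circ=\ell^{10}\lceil\sqrt\nu\rceil,\qquad \delta_\circ=\sqrt{\nu/b_\circ},$$
$$b=\Big\lceil\max\big\{\ell^{10}M^2,\ \ell^3\sigma\sqrt{b_\circ/m}\big\}\Big\rceil,\qquad T=\Big\lceil\max\big\{\ell\sigma^2/\nu,\ \ell^3b,\ \ell^3nb/M\big\}\Big\rceil, \tag{3}$$
$$\lambda=mT,\qquad \delta=\sigma/\sqrt b,\qquad \Theta=\ell^2\sqrt b,\qquad N=3MT/b,\qquad J=\lceil\log_2L_0\rceil .$$
In particular, $16\Theta N\le T$ and $J+1\le\ell$.

The method maintains a matrix $\Lambda$, initially $mI$, and a set of *stored anchors*, initially empty. A stored anchor has a point $x_i$, a weight $w_i\le1$, a level $k(i)\in\{0,\dots,J\}$, and an estimate $\hat\gamma_i$ of $\gamma_i=w_i\nabla\phi(x_i)$ with tolerance $\delta$. Let $\mathcal A_k$ be the stored anchors of level at most $k$, with $\mathcal A_{-1}=\emptyset$.

**Algorithm 2.** Run an *outer sweep* of length $M$ on the unit ball, with parameters $\lambda_\circ,b_\circ,\delta_\circ$, no old anchors and no drift. Denote its points, vectors, caps and weights by $y_j,p_j,\bar\omega_j,\omega_j$. Stage $j$ proceeds as follows.

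1. Set $\Lambda_j=\Lambda$, $X_j=\{x:\|x-y_j\|_{\Lambda_j}\le1\}$ and $c=y_j$.
2. For $k=J,J-1,\dots,0$:
   - Obtain an estimate $q$ of $\bar q=\frac{4\Theta}T\sum_{i\in\mathcal A_{k-1}}\gamma_i$ with tolerance $\sqrt m/4$.
   - Run an *inner sweep* of length $T$ on $X_j$, with parameters $\lambda,b,\delta$, old anchors $\mathcal A_k$, center $c$, drift $q$, vectors $d_t=\nabla\phi(x_t)$ and all caps equal to one.
   - Define
   $$p_{jk}=\frac1T\Big[\sum_t(w_td_t-u_t\bar q)-\sum_{i\in\mathcal A_k}\theta_i\gamma_i-\sum_{t\ \rm new}\theta_tw_td_t\Big],\qquad e_{jk}=\frac1T\sum_{i\in\mathcal A_k}\theta_i(\hat\gamma_i-\gamma_i).$$
   Obtain an estimate $\hat e_{jk}$ of $e_{jk}$ with tolerance $\sqrt m/4$.
   - If $\sum_tu_t\ge T/2$, replace $c$ by the average of the points $x_t$ with $u_t=1$. Otherwise the sweep *fails*, and the loop ends.
3. Give the outer sweep the vector $p_j=\sum_k2^{-k}p_{jk}$ and the cap $\bar\omega_j=\min\{1,1/\max_k\|\hat e_{jk}\|_{\Lambda_j^{-1}}\}$, where $k$ ranges over the executed levels. If $\bar\omega_j<1$, add $\bar\omega_j^2\hat e_{jk}\hat e_{jk}^T$ to $\Lambda$ for a maximizing $k$.
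4. If $\omega_j=1$ and the sweep at some level $k$ failed, toss a *fresh* coin with success probability $1/b$ for each step $t$ of that sweep. On success, store $(x_t,w_t)$ as an anchor of level $k$ with estimate $\hat\gamma_t$, computing this estimate if it is not already known. No other inner anchors are kept.

A stage is *productive* if $\omega_j=1$ and none of its sweeps fails. The output is the average of the final centers of the productive stages.

The vectors $\bar q$ and $p_j$, and the unknown part of $e_{jk}$, are known combinations of gradients with total absolute weight at most four. They can therefore be estimated as in Section 2. The drift is admissible with $\kappa_i=4\Theta/T$ on $\mathcal A_{k-1}$, and all queries lie in the ball of radius two.

The method aborts if a learner finds no feasible representation, if an anchor count or coefficient bound of Lemma 3.2 is violated, or if more than $N$ anchors are stored. By Lemmas 2.1 and 3.2, this has negligible probability.

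### 3.4 Comparison with soft QN and related methods

For $s=0$ and penalty $\alpha=1+y^THy$, the soft QN formula [6, Theorem 3.1] reduces to $H_+^{-1}=H^{-1}+yy^T$. All our matrix updates have this form, which also appears in Shor's space dilation [13] and the online Newton step [14]. As in [6], noisy information enters through penalties, so it never excludes a point. Algorithm 2 is nevertheless not the iteration of [6]: it updates with gradients instead of gradient differences, and each step solves a convex–concave subproblem.

The sampling of anchors is related to [3, 15]. The trust regions play the role of a ball oracle [16], and the signed combinations $p_{jk}$ are a variant of accuracy certificates [17].

## 4. Convergence

### 4.1 Bounding the cost of reuse

Let
$$\rho(x)=\nabla\phi(x)^T(x-x^\star)\ge\phi(x)-\phi(x^\star)\ge0 .$$
For the inner sweep at stage $j$ and level $k$, put $W_{jk}=T^{-1}\sum_tw_t\rho(x_t)$, and let $Z_{jk}$ be its error term in (2). Define
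$$W_j=\sum_k2^{-k}W_{jk},\qquad \Pi=\frac\Theta T\sum_i2^{-k(i)}w_i\rho(x_i),\qquad z_j=\omega_jp_j^T(y_j-x^\star),$$
where $i$ ranges over all anchors ever stored.

**Lemma 4.1.** With probability $1-O(1/\ell)$, every stage satisfies
$$\omega_j\big(\tfrac14W_j+\|p_j\|_{\Lambda_j^{-1}}\big)\le z_j+E_j,\qquad E_j:=3\ell^2+8\Pi+\frac1T\sum_k2^{-k}Z_{jk}. \tag{4}$$

*Proof.* Fix a stage, and put
$$D_k(x)=\frac\Theta T\sum_{i\in\mathcal A_k}|\gamma_i^T(x-x^\star)|,\qquad P_k=\frac\Theta T\sum_{i\in\mathcal A_k}w_i\rho(x_i).$$
The quantity $D_k(c)$ is the price of centering the stored anchors at $c$. We show that the preceding level pays this price.

Convexity gives $\gamma_i^T(x-x^\star)\le w_i\rho(x_i)+\rho(x)$. Using $|z|=2z_+-z$ and $16\Theta N\le T$, we obtain
$$-\bar q^T(x-x^\star)\ge4D_{k-1}(x)-8P_{k-1}-\tfrac12\rho(x). \tag{5}$$

Consider the sweep at level $k$, with center $c_k$. Let $F(x)$ be the left side of (2), divided by $T$, with $q$ and the old $\hat\gamma_i$ replaced by $\bar q$ and $\gamma_i$. Then $F(x)=F(y_j)+p_{jk}^T(y_j-x)$. On $X_j$, the two replacements cost at most $1/2$ and $2\|e_{jk}\|_{\Lambda_j^{-1}}$. Maximizing (2) over $X_j$, with $r=m^{-1/2}$ and the parameters (3), gives
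$$F(y_j)+\|p_{jk}\|_{\Lambda_j^{-1}}\le\ell^2+3+2\|e_{jk}\|_{\Lambda_j^{-1}}+Z_{jk}/T. \tag{6}$$

Apply Lemma 2.1(2) to the new anchors with $K=\sqrt b/(4\ell^2)$. It gives
$$\frac\Theta T\sum_{t\ \rm new}w_t\rho(x_t)\le\tfrac14W_{jk}+1 .$$
Summed over the at most $M\ell$ inner sweeps, the probability of an exception is at most $4M\ell^4/\sqrt b\le4/\ell$. Combining this bound with (5) and $u_t\le w_t$ yields
$$F(x^\star)\ge\tfrac14W_{jk}-1-8P_{k-1}-D_k(c_k)+\frac4T\sum_tu_tD_{k-1}(x_t). \tag{7}$$

If the next level is executed, convexity of $D_{k-1}$ shows that the last term is at least $2D_{k-1}(c_{k-1})$. After multiplication by $2^{-k}$, the terms involving $D$ therefore telescope. Only $2^{-J}D_J(y_j)\le2^{-J}L_0\le1$ remains to be paid.

Finally, $\sum_k2^{-k}P_{k-1}\le\Pi$, and the cap ensures $\omega_j\|e_{jk}\|_{\Lambda_j^{-1}}\le5/4$. Combine (6) and (7), multiply by $\omega_j2^{-k}$, and sum over $k$ to obtain (4). ∎

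**Lemma 4.2.** With probability $1-O(1/\ell)$,
$$\sum_j\omega_j\big(\tfrac18W_j+\|p_j\|_{\Lambda_j^{-1}}\big)\le11\ell^2M. \tag{8}$$

*Proof.* Apply (2) to the outer sweep at $x^\star$. By (3) and Markov's inequality, its right side is at most $M$ with probability $1-O(\ell^{-2})$. Lemma 2.1(2) with $K=\ell^2$ then gives
$$\sum_jz_j\le M+\ell^2\sqrt{b_\circ}\sum_{j\ \rm new}|z_j|\le2M+\frac12\sum_j|z_j|.$$
By (4), $z_j\ge-E_j$, so $|z_j|\le z_j+2E_j$. Hence $\sum z_j\le4M+2\sum E_j$.

The sum $T^{-1}\sum_{j,k}2^{-k}Z_{jk}$ has mean at most $8M$, so it is at most $\ell M$ with probability $1-8/\ell$. Summing (4) now gives
$$\sum_j\omega_j\big(\tfrac14W_j+\|p_j\|_{\Lambda_j^{-1}}\big)\le10\ell^2M+24M\Pi .$$

The coins that select stored anchors are tossed after the stage and its weight are fixed. Lemma 2.1(2) therefore applies to them and gives
$$\Pi\le\frac{\Theta\ell^2}T\Big(1+\frac Tb\sum_j\omega_jW_j\Big)$$
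with probability $1-1/\ell$. Since $\sqrt b\ge\ell^5M$, this implies $24M\Pi\le M+\frac18\sum_j\omega_jW_j$, and (8) follows. ∎

### 4.2 Convergence guarantees

**Lemma 4.3.** With probability $1-O(1/\ell)$, at least $M/2$ stages are productive.

*Proof.* There are three ways for a stage to be unproductive.

*The cap is below one.* Suppose this happens $k_1$ times, and put
$$\Gamma=\frac{16\ell^4}{T}\sum_i(\hat\gamma_i-\gamma_i)(\hat\gamma_i-\gamma_i)^T,$$
summed over all stored anchors. Since $|\theta|\le\ell^2\sqrt T$, we have $\|\hat e_{jk}\|_{(mI+\Gamma)^{-1}}\le\frac14+\frac14$. Apply Lemma 2.2 with $a=1$ to the vectors added to $\Lambda$:
$$k_1\le\frac{4\operatorname{tr}\Gamma}m\le\frac{192\,\ell^4M\sigma^2}{b^2m}\le\frac{192M}{\ell^2b_\circ}.$$
Each update doubles $\det\Lambda$, so the final matrix satisfies $\log\det(\Lambda/m)\le k_1$.

*The weight is below the cap.* By (8), at most $11M/\ell$ stages have $\omega_j\|p_j\|_{\Lambda_j^{-1}}>\ell^3$. Let $k_2$ count the other stages with $\omega_j<\bar\omega_j$. An outer anchor created at such a stage satisfies the lower bound in (1). Its $\Lambda^{-1}$-norm, for the final $\Lambda$, is at most $\ell^3+1$. Lemma 2.2, with $a=3/4$ and $\lambda_\circ I+\Gamma=\ell^8\Lambda$, shows that there are at most $8k_1$ such anchors. By Lemma 2.1(1),
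$$k_2\le2b_\circ(8k_1+\ell)=O(M/\ell^2).$$

*The weight is one, but a sweep fails.* For the analysis, toss the storage coins along with the coins of every inner sweep. Let $G$ and $G'$ be the increases of $\log\det H^{-1}$ obtained by adding, respectively, the new anchors and the anchors selected by the storage coins. Let $H_t'$ be the running matrix for the second selection, and put $\zeta_t=\log(1+\|\hat\gamma_t\|_{H_t'}^2)\le\ell$.

Adding both selections together shows that $G\le G'+\sum_{t\ \rm new}\zeta_t$. The two terms on the right have the same sum of conditional means, namely $b^{-1}\sum_t\zeta_t$. Lemma 2.1(1) therefore gives $G\le5G'+5\ell^2$.

In a failed sweep, more than $T/2$ steps satisfy the lower bound in (1). Lemma 2.1(1) then gives $G\ge T/(10b)-\ell$, and so $G'\ge T/(60b)$. At each level, the log-determinant of $\lambda I+\sum_{i\in\mathcal A_k}\hat\gamma_i\hat\gamma_i^T$ increases by at most $n\ell$ over the whole run. This third case thus occurs at most $60n\ell^2b/T\le60M/\ell$ times.

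In total, $O(M/\ell)$ stages are unproductive. ∎

**Theorem 4.4.** Under Assumptions 1 and 2, Algorithm 2 returns $\hat x$ with $\phi(\hat x)-\phi(x^\star)\le\epsilon$ with probability at least $3/4$. The number of oracle calls is

1. $\tilde O(S^2+nS^{8/9})$ for $\nu=m=\lceil S^{4/9}\rceil$;
2. $\tilde O(S^{12/5}+nS^{4/5})$ for $\nu=1$ and $m=\lceil S^{2/5}\rceil$. This is $\tilde O(nS^{4/5})$ when $S\le n^{5/8}$.

*Proof.* The final center of a productive stage has suboptimality at most $2W_{j0}\le2W_j$. By convexity and Lemmas 4.2 and 4.3,
$$\phi(\hat x)-\phi(x^\star)\le\frac4M\sum_j\omega_jW_j\le352\ell^2\le\ell^3=\epsilon .$$

An inner step costs $O(\ell)$ calls, and an inner or stored anchor costs $O(\ell b)$ calls. The estimates of $\bar q$ and $e_{jk}$, and the first two estimates in an outer step, cost $\tilde O(T)$ calls each. Each of the at most $3M/b_\circ$ outer anchors costs $\tilde O(b_\circ T)$ calls. The total is
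$$\tilde O(MT)=\tilde O\Big(\frac{mS^2}\nu+(n+m)\Big(m^2+\frac{S\nu^{1/4}}{\sqrt m}\Big)\Big).$$
Substituting the two parameter choices completes the proof. ∎

**Corollary 4.5.** Let $\phi$ be $\mu$-strongly convex and $L$-smooth with known $\mu$ and $L$, let $|x^\star|\le R$, and let Assumption 2 hold. Put $Q=\max\{1,\sigma^2/(\mu\epsilon)\}$. An $\epsilon$-optimal point can be found with probability at least $2/3$ using $Q+nQ^{4/9}$ calls, up to factors polylogarithmic in $n$, $Q$, $L/\mu$ and $2+\mu R^2/\epsilon$.

*Proof.* Suppose the current center is within $r\ge\sqrt{\epsilon/\mu}$ of $x^\star$. Apply Theorem 4.4 around it, with $L_0=3Lr$ and accuracy $\mu r^2/72$. Then $S=O(\sqrt Q)$, and the output is within $r/6$ of $x^\star$ with probability at least $3/4$. Logarithmically many repetitions and the selection rule of Section 2 give distance at most $r/2$ with high probability. Continue until the distance is at most $\sqrt{\epsilon/\mu}$, and then make one run with accuracy $\epsilon$. ∎

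## 5. A lower bound for smooth, strongly convex problems

The symbols in this section are independent of those in Sections 3 and 4.

We use that log-concave measures remain log-concave under affine maps and under conditioning on convex sets [18]. Also, a nonnegative log-concave random variable $X$ with positive mean satisfies
$$\mathbb P(X\le s)\le s/\mathbb EX. \tag{9}$$
Indeed, its survival function is log-concave, so $\mathbb P(X>js)\le\mathbb P(X>s)^j$. Summing over $j\ge0$ gives $\mathbb EX\le s/\mathbb P(X\le s)$.

### 5.1 Smoothing a maximum without revealing it

**Lemma 5.1.** Let $\tau>0$ be sufficiently small and $P\le1/\tau$. There are finitely many affine functions $h_a(z)=\lambda_a^Tz+c_a$ on $\mathbb R^P$, with each $\lambda_a$ in the probability simplex, and a convex function $\Psi$ with gradient in the simplex, that have the following properties. Here $a(z)$ denotes the first maximizer of $h_a(z)$ in a fixed order.

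1. We have $|\Psi(z)-\max_jz_j|\le\tau$ and $|\nabla\Psi(z)-\lambda_{a(z)}|\le\tau$, and $\nabla\Psi$ is $\exp(O(\log^2(1/\tau)))$-Lipschitz.
2. For every maximizer $a$ at $z$, the vector $\lambda_a$ is supported on coordinates within $\tau$ of $\max_jz_j$.
3. For every log-concave random vector $Z$, some deterministic list of size $\exp(O(\log^2(1/\tau)))$ contains $a(Z)$ with probability at least $1-\tau$.

*Proof.* Put $K=\lceil\tau^{-2}\rceil$, $t_k=\tau K^{-10k}$, $\eta_k=t_kK^{-4}$ and $k_*=\lceil\log_2(4/\tau^2)\rceil$. The pieces at level zero are the coordinates $z_j$. The pieces at level $k+1$ are indexed by ordered pairs of pieces at level $k$:
$$\lambda_{(a,b)}=\tfrac12(\lambda_a+\lambda_b),\qquad h_{(a,b)}=\tfrac12(h_a+h_b)-\eta_k\big(|\lambda_{(a,b)}|^2+K^{-2}U_{ab}\big),$$
where $U_{ab}\in[0,1]$. Let $\mathcal N_k(z,t)$ be the set of level-$k$ pieces within $t$ of the largest one at $z$. Comparing with the pair $(a,a)$ for a maximizer $a$ gives
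$$\mathcal N_{k+1}(z,3t_{k+1})\subseteq\mathcal N_k(z,5\eta_k)^2. \tag{10}$$

*Few pieces are nearly tied.* We choose the $U_{ab}$ so that $|\mathcal N_k(z,t_k)|\le K$ for all $z$ and $k\le k_*$, using random perturbations as in the isolation lemma [19]. The bound holds for $k=0$. Assume it at level $k$, and draw the next $U_{ab}$ independently and uniformly.

By (10) and invariance under adding a constant to all coordinates, it suffices to consider $z\in[-1,0]^P$. Rounding $z$ to a point $z'$ of a grid of mesh $t_{k+1}$ gives $\mathcal N_{k+1}(z,t_{k+1})\subseteq\mathcal N_{k+1}(z',3t_{k+1})$. At $z'$ there are at most $K^2$ candidates, and they do not depend on the new perturbations. The probability that some $K+1$ candidates lie within $3t_{k+1}$ of each other is at most
$$K^{2(K+1)}(6K^{-4})^K\le e^{-K}.$$
The grid has $\exp(O(\sqrt K\log^2K))$ points, so a suitable choice exists.

*Nearly tied slopes are close.* Let $\Delta_k$ be the largest diameter of the set of slopes in any $\mathcal N_k(z,t_k)$. Take $a=(a_1,a_2)$ and $b=(b_1,b_2)$ in $\mathcal N_{k+1}(z,t_{k+1})$, and put $d_i=\lambda_{a_i}-\lambda_{b_i}$. At $z$,
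$$2t_{k+1}\ge h_{(a_1,b_2)}+h_{(b_1,a_2)}-h_a-h_b\ge\eta_k\big(\tfrac12d_1^Td_2-2K^{-2}\big).$$
Consequently,
$$|\lambda_a-\lambda_b|^2=\tfrac14(|d_1|^2+|d_2|^2)+\tfrac12d_1^Td_2\le\tfrac12\Delta_k^2+4K^{-2}.$$
Since $\Delta_0^2\le2$, we get $\Delta_{k_*}\le\tau$.

Use the pieces at level $k_*$, and set $\Psi(z)=\mathbb E\max_ah_a(z+\zeta)$, where $\zeta$ is uniform on $[-t_{k_*}/2,t_{k_*}/2]^P$. Its gradient is $O(\sqrt P/t_{k_*})$-Lipschitz and is an average of slopes from $\mathcal N_{k_*}(z,t_{k_*})$. Its value differs from $\max_jz_j$ by at most $2\sum_k\eta_k+t_{k_*}\le\tau$. This proves part 1. Part 2 follows by iterating (10).

*The list.* Let $a_k$ be the first maximizer at $Z$ on level $k$. Fixing $a_0,\dots,a_k$ conditions $Z$ on a convex set. Let $\bar z_k$ be the conditional mean; then $a_k$ is also a maximizer at $\bar z_k$. Define $\mathcal C_0=\{1,\dots,P\}$ and $\mathcal C_{k+1}=\mathcal N_k(\bar z_k,t_k)^2$.

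For $b\in\mathcal C_k\setminus\mathcal N_k(\bar z_k,t_k)$, the gap $h_{a_k}(Z)-h_b(Z)$ is conditionally nonnegative and log-concave, with mean above $t_k$. By (9), all these gaps exceed $5\eta_k$, except with probability $5K^{-2}$. Outside these exceptional events, (10) and induction give $\mathcal N_k(Z,t_k)\subseteq\mathcal C_k$ for every $k$.

Each $\mathcal C_k$ has at most $K^2$ elements and is determined by $a_0,\dots,a_{k-1}$. Thus $a_{k_*}$ lies in a list of size $K^{2(k_*+1)}$, except with probability $5k_*K^{-2}\le\tau$. ∎

### 5.2 The costs of dimension and noise do not add

**Theorem 5.2.** There are absolute constants $c,C>0$ such that the following holds for $n\ge C$ and $C\log^4n\le\sigma\le cn$. Let $R=5$, $\epsilon=1/4$, $\mu=1/50$ and $L=\exp(C\log^2n)$. There is a centered Gaussian law with $\mathbb E|\xi|^2\le\sigma^2$ for which the oracle $\nabla\phi(x)+\xi$ has this property. Every randomized algorithm that finds an $\epsilon$-optimal point with probability at least $2/3$, for every $\mu$-strongly convex and $L$-smooth $\phi$ with $|x^\star|\le R$, needs a budget of at least
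$$c\,n\,\sigma^{1/4}/\log^2n$$
calls. The same holds for a centered noise law with $|\xi|\le\sigma$ almost surely. It also holds for the class of differentiable, convex, $Cn^2$-Lipschitz functions with a minimizer of norm at most $R$.

Here $S=20\sigma$. For $\sigma=\sqrt n$, the lower bound has order $n^{9/8}/\log^2n$, whereas $S^2+n=O(n)$. The construction combines Nemirovski's chain [20] with a wall that forces robustly independent queries, an idea used for memory lower bounds in [21].

*Proof.* **The instance.** For an integer $p$, put $k=\lceil C_1p^4\rceil$, $d=n-k$ and $s^2=1000p^4$, where $C_1$ is a large constant. Choose the largest $p$ with $8ks^2\le\sigma^2$. Then $p\asymp\sigma^{1/4}$, $p\ge\log n$ and $d\ge n/2$.

Write $x=(u,w)\in\mathbb R^k\times\mathbb R^d$. The noise has independent coordinates, with variance $s^2$ in the first block and $ks^2/d$ in the second. Draw independent uniform unit vectors $v_1,\dots,v_{p+1}\in\mathbb R^k$, and a $d\times k$ matrix $A$ with independent $N(0,n^2)$ entries. Let $z(x)$ have the coordinates
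$$\underbrace{4\sqrt p\,\big(\sqrt{1+|u|^2}-4\big)}_{\text{guard}},\qquad \underbrace{1-\frac i{4p}-\sqrt p\,v_i^Tu}_{\text{chain},\ 1\le i\le p+1},\qquad \underbrace{\pm(n^2w-Au)_j}_{\text{walls},\ 1\le j\le d}.$$
Apply Lemma 5.1 with $\tau=n^{-10}$, and set $\phi(x)=\Psi(z(x))+\frac\mu2|x|^2$.

With probability $1-o(1)$, we have $\|A\|\le3n^{3/2}$ and $|v_i^Tv_j|\le p^{-3/2}$ for $i\ne j$. Since $\Psi$ is convex and coordinatewise nondecreasing, $\phi$ is then $\mu$-strongly convex and $L$-smooth. The point $u=2p^{-1/2}\sum_iv_i$, $w=Au/n^2$ has $|x|^2\le10$ and $z(x)\le0$. The walls give $\max_jz_j\ge0$ everywhere. Hence $|x^\star|\le5$, and every $\epsilon$-optimal point has $\max_jz_j<0.4$.

Fix the random seed of an algorithm that makes $T\le c'np/\log^2n$ calls, where $c'$ is a small constant. We show that it succeeds with probability $o(1)$.

**A polyhedral oracle.** In the gradient formula, replace $\nabla\Psi(z)$ by $\lambda_{a(z)}$. This moves the mean of each answer by $O(n^2\tau)$. Every noise coordinate has standard deviation at least $n^{-1/2}$, so the transcript changes by $o(1)$ in total variation. We work with the modified oracle, and call $a(z(x))$ the *label* of the query $x$.

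**Success requires $p$ independent queries between the walls.** Simulate the oracle while revealing the $v_i$ in order. Suppose $v_1,\dots,v_i$ have been revealed. A query reveals $v_{i+1}$ if $|u|<6$ and the guard, the walls and the revealed chain coordinates are all at most $1-\frac{i+1}{4p}+\frac1{20p}$. The simulation then answers with all unrevealed chain coordinates replaced by $-1$.

The simulated queries, up to and including the one that reveals $v_i$, do not depend on $v_i$. For large $C_1$, the projection of $v_i$ onto any independent subspace of dimension at most $p$ has norm at most $p^{-3/2}/240$, except with probability $n^{-10}$. By a union bound, we may assume this for the line through each such query and for the spans used below. We treat the output as one more query.

For $|u|<6$, each chain coordinate not revealed before the query is then within $1/(40p)$ of its value at zero. It follows that the coordinates still unrevealed after the query lie more than $\tau$ below the maximum:

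- If $|u|\ge6$, the guard dominates them.
- If the revealing test otherwise fails, a known coordinate dominates them.
- If the test passes, the newly revealed coordinate dominates them.

By Lemma 5.1(2), the simulation agrees with the polyhedral oracle. Success requires all $v_i$ to be revealed before the output, since otherwise the guard or the last chain coordinate exceeds $0.4$.

Let $u^{(i)}$ be the first block of the query that reveals $v_{i+1}$, for $1\le i\le p$. The revealing test gives $v_i^Tu^{(i)}\ge p^{-3/2}/5$. The span of $u^{(1)},\dots,u^{(i-1)}$ is independent of $v_i$. The distance from $u^{(i)}$ to this span is therefore at least $(\frac15-\frac1{40})p^{-3/2}\ge r:=p^{-3/2}/6$.

Up to probability $o(1)$, success thus implies that some $p$ queries satisfy
$$\|n^2w^{(i)}-Au^{(i)}\|_\infty\le1\quad(1\le i\le p),\qquad \det(U^TU)\ge r^{2p}, \tag{11}$$
where $U$ has columns $u^{(i)}$.

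**Such queries are unlikely.** Condition on the $v_i$. Given its label, answer $t$ depends on $A$ only through a term $-A^T\alpha_t$ in the first block, where $\alpha_t$ is known and $|\alpha_t|\le1$. The label itself imposes a convex constraint on $A$. Hence the law of $A$, given the past labels and answers, is log-concave.

By Lemma 5.1(3), the next label lies with probability at least $1-\tau$ in a list of size $\mathcal K=\exp(O(\log^2n))$ determined by this record. Pad the lists to equal length, and define them arbitrarily on impossible records.

For each string $\iota\in\{1,\dots,\mathcal K\}^T$, consider an auxiliary run with the same $A$ and the same noise, in which label $t$ is taken to be entry $\iota_t$ of the current list. Except with probability $T\tau$, the actual run equals one of these auxiliary runs.

For fixed $\iota$, the auxiliary run is an adaptive linear Gaussian experiment. Given its answers, the queries are fixed, and the columns of $A$ are independent Gaussian vectors with precision matrix
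$$B=n^{-2}I+s^{-2}\sum_t\alpha_t\alpha_t^T,\qquad (\det B)^{1/d}\le n^{-2}+\frac T{ds^2}\le\frac1{500p^3}.$$
For any $p$ queries with $\det(U^TU)\ge r^{2p}$, the conditional density of $AU$ is at most $(2\pi r^2)^{-dp/2}(\det B)^{p/2}$. The wall conditions in (11) confine $AU$ to a box of volume $2^{dp}$, so they hold with probability at most $e^{-dp}$. Altogether, (11) has probability at most
$$T\tau+\mathcal K^T\,T^p\,e^{-dp}=o(1)$$
for small $c'$. This proves the first claim.

**The two variants.** Conditioning the noise on $|\xi|\le\sigma$ keeps it centered and changes each call with probability at most $2e^{-k/2}$. For the Lipschitz class, omit the quadratic term from $\phi$. The function is then $O(n^2)$-Lipschitz, the guard and the walls confine its minimizers to the ball of radius five, and the rest of the proof is unchanged. ∎

## 6. Conclusion

Noisy curvature information can be reused as an optimization method moves, provided that it enters through penalties whose centers are updated. This gives $\tilde O(S^2+nS^{8/9})$ oracle calls for convex problems with unbiased gradients of bounded variance, with only polylogarithmic dependence on the conditioning. The term linear in the dimension must nevertheless grow with the noise level, even for smooth, strongly convex objectives with bounded noise.

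Several questions remain. For $\log^4n\lesssim S\le n^{5/8}$, our bounds leave a gap between $nS^{1/4}$ and $nS^{4/5}$, up to logarithms. The smooth lower bound uses a quasi-polynomial condition number, and we do not know whether a polynomial one suffices. It is also open whether a closed-form iteration with the $O(n^2)$ step cost of soft QN can attain the upper bound.

## References

1. A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
2. G. Lan. An optimal method for stochastic composite optimization. *Math. Program.* 133, 2012.
3. R. H. Byrd, S. L. Hansen, J. Nocedal and Y. Singer. A stochastic quasi-Newton method for large-scale optimization. *SIAM J. Optim.* 26, 2016.
4. Y. Xie, R. H. Byrd and J. Nocedal. Analysis of the BFGS method with errors. *SIAM J. Optim.* 30, 2020.
5. B. Irwin and E. Haber. Secant penalized BFGS: a noise robust quasi-Newton method via penalizing the secant condition. *Comput. Optim. Appl.* 84, 2023.
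6. E. Berglund, J. Zhang and M. Johansson. Soft quasi-Newton: guaranteed positive definiteness by relaxing the secant constraint. arXiv:2403.02448, 2024.
7. E. L. Gladin, A. V. Gasnikov and E. S. Ermakova. Vaidya's method for convex stochastic optimization problems in small dimension. *Math. Notes* 112, 2022.
8. A. Sidford and C. Zhang. Quantum speedups for stochastic optimization. arXiv:2308.01582, 2023.
9. A. Marsden, L. O'Carroll, A. Sidford and C. Zhang. Isotropic noise in stochastic and quantum convex optimization. arXiv:2510.20745, 2025.
10. M. Obozov and A. Gasnikov. Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288, 2026.
11. H. B. McMahan and F. Orabona. Unconstrained online linear learning in Hilbert spaces: minimax algorithms and normal approximations. *COLT*, 2014.
12. J. Aspnes, Y. Azar, A. Fiat, S. Plotkin and O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *J. ACM* 44, 1997.
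13. N. Z. Shor. *Minimization Methods for Non-Differentiable Functions*. Springer, 1985.
14. E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Mach. Learn.* 69, 2007.
15. M. B. Cohen, C. Musco and J. Pachocki. Online row sampling. *APPROX*, 2016.
16. Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford and K. Tian. Acceleration with a ball optimization oracle. *NeurIPS*, 2020.
17. A. Nemirovski, S. Onn and U. G. Rothblum. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.* 35, 2010.
18. C. Borell. Convex set functions in $d$-space. *Period. Math. Hungar.* 6, 1975.
19. K. Mulmuley, U. V. Vazirani and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica* 7, 1987.
20. A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity* 10, 1994.
21. A. Marsden, V. Sharan, A. Sidford and G. Valiant. Efficient convex optimization requires superlinear memory. *COLT*, 2022.
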